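\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\STAT}{\mathit{STAT}}
\newcommand{\GR}{\textsc{Gread}}
\newcommand{\LZ}{\textsc{Lazy}}
\newcommand{\pwl}{\textsc{Distributed List Update}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Self-Adjusting Linear Networks\\ with Requests in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Self-Adjusting Linear Networks in Random Order}
\institute{}
\maketitle

\begin{abstract}
A self-adjusting linear network keeps $n$ nodes on a line. It pays the distance between the endpoints of every request, and one unit for every swap of two neighbors. Avin, van Duijn and Schmid showed that online algorithms lose a factor $\Omega(\log n)$ in this model, using an adversary that times its requests carefully. We ask how much of this factor remains if the adversary chooses the requests but they arrive in random order.

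We answer this question for sequences of at least $n^2$ requests. The optimal strict competitive ratio is $\Theta(\log n/\log\log n)$ for arbitrary demand, and already for request graphs of bandwidth three. It is $\Theta(\sqrt{\log n})$ if the request graph is contained in a line, and $\Theta(\log^* n)$ if it has constant bandwidth and its edges are about equally frequent. The lower bounds hold for randomized algorithms. The algorithm for arbitrary demand is randomized and takes exponential time. To analyze it, we show that on such sequences the best fixed configuration is within a factor $\Oh(\sqrt{\log n}\,(\log\log n)^2)$ of the expected offline optimum.
\end{abstract}

\section{Introduction}\label{sec:intro}

A self-adjusting network shortens its routes by migrating nodes toward their communication partners. Since it does not know the demand in advance, some of these migrations later have to be undone. Avin, van Duijn and Schmid~\cite{ADS} measured this loss on the simplest host, a line, in a problem they call \pwl{}. They proved that a deterministic algorithm can be made to pay $\Omega(n^2\log n)$ on $n^2$ requests that cost $\Oh(n^2)$ offline. This holds even if the requested pairs themselves form a line, a case in which their algorithm \GR{} matches the bound.

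Their adversary has two powers. It decides how often each pair communicates, and it decides when. The proof relies on the second power: edges are released in $\log n$ batches, and each batch is withheld until the algorithm has paid for the previous one. Traffic from many independent sources has no such coordination. We therefore ask:
\begin{quote}
\emph{How much of the factor $\log n$ is caused by the demand, and how much by the order in which it arrives?}
\end{quote}
It turns out that shuffling the requests always helps and never gives a constant ratio. Moreover, it helps much more on a line than on graphs of slightly larger bandwidth.

\subsection{Formal Model}

We use the cost model of~\cite{ADS}. Logarithms are binary, and $n$ is sufficiently large.
\begin{itemize}
\item A \emph{configuration} of the node set $V$ is a bijection $h\colon V\to\{1,\dots,n\}$. It serves a \emph{request} $\{u,v\}$, $u\ne v$, at cost $d_h(u,v)=|h(u)-h(v)|$.
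\item An algorithm starts in a given configuration $h_0$ and serves $\sigma=(\sigma_1,\dots,\sigma_m)$ in configurations $h_1,\dots,h_m$. It also pays the least number of adjacent swaps that turns $h_{t-1}$ into $h_t$, which is less than $n^2$.
\item An online algorithm chooses $h_t$ before it sees $\sigma_t$. Letting it see $\sigma_t$ first would save at most a factor two, because a swap changes a distance by at most one. We write $\ON$ for its cost and $\OFF$ for the optimal offline cost.
\item $\STAT_t=\min_h\sum_{s\le t}d_h(\sigma_s)$ is the cost of the best fixed configuration for the first $t$ requests, and $\STAT=\STAT_m$. Thus $m\le\OFF\le\STAT+n^2$.
\item A \emph{demand} is a multiset of $m$ requests, and its distinct pairs form the \emph{request graph}. It has \emph{bandwidth} at most $b$ if some configuration serves each of them at cost at most $b$. A \emph{line demand} has bandwidth one. A demand is \emph{balanced} if the multiplicities of any two requested pairs differ by a factor of at most two.
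\end{itemize}

\begin{definition}[Random-order ratio]
Let $\sigma$ be a uniformly random ordering of a demand. The \emph{random-order ratio} of an online algorithm on a class of demands is the supremum of $\E[\ON]/\E[\OFF]$ over all demands in the class with $m\ge n^2$.
\end{definition}

As in~\cite{ADS}, the ratio is strict, i.e., it allows no additive term, and the sequence is long enough to pay for one complete reconfiguration. Independent requests from a fixed distribution are a special case, since their order is uniform once we condition on their multiset.

\subsection{Contributions}

Our main result determines the ratio in three settings.

\begin{theorem}\label{thm:main}
For $m\ge n^2$, the best random-order ratio of a randomized online algorithm is
\begin{enumerate}
\item[(a)] $\Theta(\log n/\log\log n)$ on arbitrary demands, and also on demands of bandwidth at most three;
\item[(b)] $\Theta(\sqrt{\log n})$ on line demands;
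\item[(c)] $\Theta(\log^*n)$ on balanced demands of bandwidth at most $b$, for every constant $b\ge1$.
\end{enumerate}
\end{theorem}

The algorithms for (b) and (c) are deterministic. The one for (a) is randomized and takes exponential time. In each case we prove $\E[\ON]=\Oh(\STAT+\rho n^2)$, where $\rho$ is the stated ratio, and we show that the term $\rho n^2$ is necessary for $m=n^2$. The lower bounds thus measure the cost of learning the demand, and this cost is amortized on much longer sequences.

Part (a) places no restriction on the request graph, so we must also compare $\STAT$ with $\OFF$. In adversarial order they can differ by a factor $\Omega(n)$. In random order, and for $m\ge n^2$, we prove that $\STAT=\Oh(\sqrt{\log n}\,(\log\log n)^2)\cdot\E[\OFF]$.

\subsection{Organization}

Section~\ref{sec:from} gives the algorithm for balanced demand and explains the difficulties of the other cases. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} presents the remaining algorithms. Section~\ref{sec:off} bounds the offline optimum and completes the proof of Theorem~\ref{thm:main}. Related work and open questions follow in Sections~\ref{sec:rel} and~\ref{sec:concl}. One lemma is proved in the appendix.

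\section{From Adversarial Order to Random Order}\label{sec:from}

\subsection{A First Example: Balanced Demand}

If all edges are about equally frequent, the number of unseen edges decays exponentially. An algorithm can then wait exponentially longer after each reconfiguration.

\begin{theorem}\label{thm:balanced}
For every constant $b$, a deterministic algorithm has expected cost $\Oh(m+n^2\log^*n)$ on every randomly ordered balanced demand of bandwidth at most $b$ with $m\ge n^2$.
\end{theorem}

\begin{proof}
Let $a_0=1$, $a_{i+1}=2^{a_i}$ and $\tau_i=4bna_i$. After request $\tau_i$, move to a configuration in which all edges seen so far have length at most $b$. The first $\tau_0$ requests cost $\Oh(n^2)$.

The request graph has at most $bn$ edges, so each has multiplicity $c\ge m/(2bn)\ge2$. Given that $\sigma_t=e$ for a fixed $t>\tau_i$, the probability that $e$ is absent from the first $\tau_i$ requests is at most
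\[
\Bigl(1-\frac{c-1}{m-1}\Bigr)^{\tau_i}\le\exp\Bigl(-\frac{\tau_i}{4bn}\Bigr)=e^{-a_i}.
\]
In expectation, at most $\tau_{i+1}e^{-a_i}\le4bn$ requests in the phase $(\tau_i,\tau_{i+1}]$ therefore cost more than $b$. Including its reconfiguration, a phase costs $\Oh(n^2)$ plus $b$ per request. There are $\Oh(\log^*n)$ phases with $\tau_i\le n^2$, and $\Oh(m/n^2)$ later ones.\qed
\end{proof}

\subsection{The Challenge of Unbalanced Demand}

We describe informally where the other two ratios come from. An adversary can imitate time with frequencies, because an edge of frequency $p$ stays hidden for about $1/p$ steps. However, if the edge joins two paths of $2^j$ nodes, it must be requested about $2^j$ times before moving them pays off. The next batch of edges must therefore be $2^j$ times rarer. So $j$ batches take $n2^{\Theta(j^2)}$ steps, and $n^2$ requests leave room for $\Theta(\sqrt{\log n})$ batches.

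The adversary could charge faster by joining the two paths with many rare edges, but the first of them to arrive would reveal the connection. Our construction replaces each such edge by a path of $\log n$ rare edges. All these paths stay incomplete until a constant fraction of their edges has been seen. Consecutive batches then need only a polylogarithmic gap in frequency, which allows $\Theta(\log n/\log\log n)$ batches.

For arbitrary request graphs there is a further difficulty: the offline algorithm may keep moving. As observed in~\cite{ADS}, it serves the edges of a star in cyclic order at constant amortized cost, whereas a fixed configuration pays $\Omega(n)$ per request. We need to show that a random order is unlikely to contain any such pattern, whatever the demand.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every randomized online algorithm there are demands with $m=n^2$ on which, in random order, its expected cost is
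\begin{enumerate}
\item[(a)] $\Omega(n^2\log n/\log\log n)$, for a demand of bandwidth at most three;
\item[(b)] $\Omega(n^2\sqrt{\log n})$, for a line demand;
\item[(c)] $\Omega(n^2\log^*n)$, for a balanced line demand.
\end{enumerate}
\end{theorem}

Each bound uses a \emph{template}: a graph on $n$ vertices with a probability distribution $p$ on its edges. We draw a uniform bijection $\varphi$ from its vertices to $V$ and independent edges $e_1,\dots,e_m$ from $p$, and request $\sigma_t=\varphi(e_t)$. This input is a mixture of randomly ordered demands. By averaging, it suffices to bound the expected cost of a deterministic algorithm on it. We write $g_t=h_t\circ\varphi$ for the algorithm's layout of the template.

For vertex sets $A,B$ of size $\ell$, let $D_g(A,B)=\frac1\ell\sum_{u\in A,v\in B}d_g(u,v)$. This is a normalized form of the distortion used in~\cite{ADS}.

\begin{definition}
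A \emph{round} consists of a fixed time interval $(t,t+W]$ and disjoint vertex sets $A_1,B_1,\dots,A_r,B_r$ of size $\ell$. The sets and their number may depend on $e_1,\dots,e_t$. We require that $1/\ell$ units of flow can be sent from every $u\in A_i$ to every $v\in B_i$, for all $i$ at once, with total load at most $Wp(e)$ on each edge $e$. The \emph{distortion} of the round is $\Phi(g)=\sum_iD_g(A_i,B_i)$.
\end{definition}

\begin{lemma}\label{lem:round}
The requests of a round and the swaps between them have expected cost at least $\frac12\E[\Phi(g_{t+1})]$.
\end{lemma}

\begin{proof}
The triangle inequality along the flow paths gives $\Phi(g)\le W\sum_ep(e)d_g(e)$ for every $g$. The pairs containing a given vertex have total weight at most one in $\Phi$, so a swap changes $\Phi$ by at most two. Let $M$ be the number of swaps in the round. For $t<s\le t+W$, the edge $e_s$ is independent of $g_s$ and of the sets. Hence
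\[
\E[d_{g_s}(e_s)]\ge\frac{\E[\Phi(g_s)]}{W}\ge\frac{\E[\Phi(g_{t+1})]-2\E[M]}{W}.
\]
Summing over $s$ proves the claim.\qed
\end{proof}

The distances from one position to $x$ other positions sum to at least $x^2/4$. Every layout $g$ thus satisfies
\begin{equation}\label{eq:spread}
\frac1r\sum_{i,i'}D_g(A_i,B_{i'})\ge\frac{(r\ell)^2}{4}.
\end{equation}
We construct rounds in which $r\ell=\Omega(n)$ and the algorithm cannot tell which $B_{i'}$ belongs to $A_i$.

\subsection{The Uniform Line}

\begin{proof}[of Theorem~\ref{thm:lower}(c)]
The template is a path with the uniform distribution. Let $t=a(n-1)$, where $a\ge1$ is an integer with $4^a\le\sqrt n$. A given edge is undrawn at time $t$ with probability $q=(1-\frac1{n-1})^t\ge4^{-a}$, and two given edges are both undrawn with probability at most $q^2$. Put $\ell=\lceil1/(2q)\rceil\le4^a$.

The undrawn edges cut the path into segments. Call a segment \emph{long} if it has at least $\ell$ vertices. An undrawn edge followed by $\ell-1$ drawn edges starts a long segment, so the expected number of long segments is at least
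\[
(n-\ell)\bigl(q-(\ell-1)q^2\bigr)\ge\frac{nq}4\ge\frac n{8\ell}.
\]
Pair the long segments from left to right, and let $A_i$ and $B_i$ be the first $\ell$ vertices of long segments $2i-1$ and $2i$. Then $\E[r\ell]\ge n/16-\ell/2=\Omega(n)$. Routing along the path loads each edge by at most $\ell$, so this is a round with $W=\ell(n-1)$.

All outcomes $(\varphi,e_1,\dots,e_t)$ are equally likely. Permuting the segments that contain $B_1,\dots,B_r$, together with their labels and drawn edges, is a bijection on the outcomes with a given $r$. It does not change $\sigma_1,\dots,\sigma_t$, and hence does not change $h_{t+1}$. Averaging over these permutations and using~\eqref{eq:spread}, we get $\E[\Phi(g_{t+1})]\ge\E[(r\ell)^2]/4=\Omega(n^2)$.

Starting from $a=1$ and iterating $a\mapsto a+4^a$ gives $\Omega(\log^*n)$ disjoint rounds, all ending by time $2n^{3/2}$. Each costs $\Omega(n^2)$ by Lemma~\ref{lem:round}. Finally, by the Chernoff bound the $n^2$ requests are balanced except with probability $e^{-\Omega(n)}$. The cost is always polynomial in $n$, so the unbalanced outcomes contribute $o(1)$ to its expectation.\qed
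\end{proof}

\subsection{Thin and Thick Chains}

A \emph{chain} is a row of $N$ \emph{bodies}, where $N$ is a power of two and each body is a path on $\beta$ vertices. Bodies $i$ and $i+1$ are connected by a \emph{junction}. Its \emph{level} is the largest $j$ such that $2^j$ divides $i$. A junction of level $j$ has $w_j$ \emph{rungs}, each a path of $\lambda$ edges. We use two versions.
\begin{itemize}
\item In the \emph{thin} chain, $\beta=\lambda=w_j=1$. A junction is a single edge, and the chain is a path.
\item In the \emph{thick} chain, $\lambda=\lceil\log n\rceil$, $\beta=\lambda^2$ and $w_j=2^j$. A junction with $w$ rungs contains two paths $u_0\dots u_{w\lambda}$ and $v_0\dots v_{w\lambda}$. The last vertex of the left body is adjacent to $u_0$, and $v_{w\lambda}$ is adjacent to the first vertex of the right body. For $0\le k<w$, rung $k$ is the path
\[
u_{k\lambda},\ c_{k\lambda+1},\ \dots,\ c_{k\lambda+\lambda-1},\ v_{(k+1)\lambda}.
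\]
\end{itemize}
The thick chain has bandwidth at most three: place each junction between its bodies, sort its vertices by index, and break ties in the order $v_x,c_x,u_x$.

There are $N/2^{j+1}$ junctions of level $j$, each with at most $6\cdot2^j\lambda$ vertices. Either chain therefore has at most $4N\beta$ vertices. We take the largest $N$ with $4N\beta\le n-2$, so that $N\beta\ge n/9$. The template consists of the chain, one separate dummy edge, and isolated vertices.

Let $\varepsilon=2^{-11}$ and $t_0=n$, and define
\[
p_j=\frac{\varepsilon}{t_j},\qquad W_j=\frac{2^j\beta}{w_jp_j},\qquad t_{j+1}=t_j+W_j .
\]
Every rung edge of level $j$ has probability $p_j$, and every other edge of the chain has probability $p_0$. These probabilities sum to less than one, and the dummy edge gets the rest. Since $t_{j+1}\ge2t_j$, we have $p_0=w_0p_0\ge w_1p_1\ge w_2p_2\ge\cdots$.

\begin{lemma}\label{lem:chain}
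For either chain, if $j\le\log N-2$ and $t_{j+1}\le m$, then the interval $(t_j,t_{j+1}]$ has expected cost $\Omega(n^2)$.
\end{lemma}

\begin{proof}
Divide the bodies into consecutive \emph{blocks} of $2^j$, and the blocks into $r=N/2^{j+2}$ consecutive groups of four. Let $A_i$ and $B_i$ be the body vertices in the first and second block of group $i$. Then $\ell=2^j\beta$ and $r\ell=N\beta/4\ge n/36$.

Route the flow along the chain, splitting it evenly among the rungs of each junction. Different groups use different edges. Each group sends $\ell=W_jw_jp_j$ units and crosses only junctions of levels $j'\le j$. A rung edge of level $j'$ carries at most $\ell/w_{j'}\le W_jp_{j'}$, and any other edge at most $\ell\le W_jp_0$. So these sets form a round.

Fix $i\ne i'$. The blocks of $B_i$ and $B_{i'}$ both have a junction of level $j$ on the left and one of level $j+1$ on the right. Together with these junctions, they are translates of each other. Pair each rung of the two bordering junctions with its translate. Call a position $k\in\{1,\dots,\lambda\}$ of such a pair \emph{free} if neither rung has had its $k$th edge drawn by time $t_j$. Call the outcome $(\varphi,e_1,\dots,e_{t_j})$ \emph{good} if every pair has a free position.

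If a pair has no free position, its $\lambda$ positions were hit at $\lambda$ distinct times. This has probability at most $(2p_jt_j)^\lambda=(2\varepsilon)^\lambda$. In both chains, the outcome is therefore good except with probability $(w_j+w_{j+1})(2\varepsilon)^\lambda\le2^{-9}$.

Given a good outcome, cut both rungs of each pair at their first free position. This detaches two pieces of the chain that are translates of each other. Their body vertices are $B_i$ and $B_{i'}$. Let $\psi$ exchange the two pieces and fix all other vertices. No drawn edge was cut, so $\psi$ maps every drawn edge to an edge of the same probability. Consider the map
\[
(\varphi,e_1,\dots,e_{t_j})\longmapsto(\varphi\circ\psi,\psi(e_1),\dots,\psi(e_{t_j})).
\]
It preserves the free positions, so it is a probability-preserving involution on the good outcomes. It preserves the requests and the labels of $A_i$, and it exchanges the labels of $B_i$ and $B_{i'}$. With $g=g_{t_j+1}$ and $D_g\le\ell n$, we obtain
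\begin{align*}
\E[D_g(A_i,B_i)]&\ge\E[D_g(A_i,B_i)\one_{\rm good}]=\E[D_g(A_i,B_{i'})\one_{\rm good}]\\
&\ge\E[D_g(A_i,B_{i'})]-2^{-9}\ell n .
\end{align*}
The resulting inequality also holds for $i'=i$. Average over $i'$, sum over $i$, and apply~\eqref{eq:spread}:
\[
\E[\Phi(g)]\ge r\ell\Bigl(\frac{r\ell}4-\frac n{512}\Bigr)\ge\frac n{36}\Bigl(\frac n{144}-\frac n{512}\Bigr).
\]
Lemma~\ref{lem:round} completes the proof.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(a) and (b)]
In the thick chain, $t_{j+1}=(1+2^{11}\lambda^2)t_j$, so $\Omega(\log n/\log\log n)$ rounds end by time $n^2$. In the thin chain, $t_{j+1}\le2^{j+12}t_j$, so $\Omega(\sqrt{\log n})$ rounds do. As $\log N=(1-o(1))\log n$, Lemma~\ref{lem:chain} applies to all of them.\qed
\end{proof}

\noindent\textbf{Remark.} The improvement over $\log n$ is due to the order, and cannot be obtained from the algorithm's own coins. In the thin chain, let round $j$ instead consist of $2^jn$ uniform draws from the edges of level at most $j$. Then every outcome is good, and all $\log N-1$ rounds fit into $n^2$ requests. The same proof shows that a randomized algorithm pays $\Omega(n^2\log n)$ on this oblivious input.

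\section{Upper Bounds}\label{sec:upper}

\subsection{Line Demand}

\GR{} joins two sublists as soon as an edge between them appears, by moving the smaller one~\cite{ADS}. We keep this rule for short sublists and postpone the other joins.

Let $R=2^{\lceil\sqrt{\log n}\rceil}$ and $\tau_i=nR^i$ for $i\ge0$. The algorithm maintains a set of \emph{accepted} edges. Its components, the \emph{sublists}, are laid out contiguously and in order. A new edge connects ends of two sublists $U,U'$, say with $|U|\le|U'|$. If $|U|\le R^2$, the algorithm accepts the edge and moves the nodes of $U$ one by one to that end of $U'$, at cost at most $n|U|$. Otherwise it \emph{defers} the edge. After request $\tau_i$ it accepts all deferred edges and reconfigures completely.

\begin{theorem}\label{thm:line}
This algorithm has expected cost $\Oh(m+n^2\sqrt{\log n})$ on every randomly ordered line demand.
\end{theorem}

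\begin{proof}
Whenever a node moves as part of $U$, its sublist has size at most $R^2$ and at least doubles. These moves cost $\Oh(n^2\log R)$ in total. There are $\Oh(\sqrt{\log n})$ complete reconfigurations with $\tau_i\le n^2$, and the later ones cost at most $\sum_{\tau_i\le m}\tau_i\le2m$. The first $n$ requests cost at most $n^2$, and accepted edges cost one. It remains to show that, in expectation, $\Oh(n)$ later requests go to edges that are not yet accepted. First occurrences account for fewer than $n$ of them, and the others go to deferred edges.

At most $n/R^2$ edges are ever deferred. To see this, extend the request graph to a path on $V$, and consider two deferred edges that are consecutive along it. When the earlier one appeared, the other was unseen, so a sublist of more than $R^2$ nodes lay between them. More than $R^2$ nodes also precede the leftmost deferred edge.

If the first request to an edge $e$ lies in $(\tau_i,\tau_{i+1}]$, let $X_e$ count its requests in that interval. If it lies in $[1,n]$, let $X_e=0$. Suppose that $e$ has multiplicity $pm$, and put $x_i=p\tau_i$. For $\tau_i<m$, the edge is absent from the first $\tau_i$ requests with probability at most $e^{-x_i}$. Given this event, its number of requests in $(\tau_i,\tau_{i+1}]$ is hypergeometric, with mean and variance at most $Rx_i$. Since the $x_i$ grow geometrically,
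\[
\E[X_e^2]\le\sum_ie^{-x_i}\bigl(Rx_i+R^2x_i^2\bigr)=\Oh(R^2).
\]
The inequalities of Cauchy--Schwarz and Jensen now give
\[
\E\Bigl[\sum_{e\text{ deferred}}X_e\Bigr]\le\Bigl(\frac n{R^2}\sum_e\E[X_e^2]\Bigr)^{1/2}=\Oh(n),
\]
as required.\qed
\end{proof}

\subsection{Arbitrary Demand}

We first ignore the cost of swaps and use the exponential weights rule~\cite{FS}. Suppose that there are $K$ experts, whose losses in each step are nonnegative and differ by at most $\Delta$. Follow each expert with probability proportional to $\exp(-\text{its past loss}/\Delta)$. If the best expert has total loss $L^*$, the total expected loss is at most
\begin{equation}\label{eq:hedge}
2L^*+2\Delta\ln K.
\end{equation}
Indeed, we may subtract the smallest loss in each step. As $e^{-z}\le1-z/2$ on $[0,1]$, a step with expected loss $\ell$ then multiplies the total weight by at most $e^{-\ell/(2\Delta)}$. This weight starts at $K$ and ends at no less than $e^{-L^*/\Delta}$.

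With one expert per configuration, the additive term would be $\Theta(n^2\log n)$, which is too large. We apply the rule on two scales.

\begin{lemma}\label{lem:learn}
There are distributions $P_s$ on configurations, each determined by $\sigma_1,\dots,\sigma_{s-1}$, such that the losses $\ell_s=\E_{h\sim P_s}[d_h(\sigma_s)]$ satisfy, for every $\sigma$ and $t$,
\[
\sum_{s\le t}\ell_s\le4\,\STAT_t+\Oh(n^2\log\log n).
\]
\end{lemma}

\begin{proof}
Cut the line into $J=\lceil\log n\rceil$ intervals of at most $\lceil n/J\rceil$ positions. Two configurations have the same \emph{type} if they put every node into the same interval. Their costs on a request then differ by at most $2n/J$. Run the rule within each type. By~\eqref{eq:hedge}, the run for the best type loses at most $2\,\STAT_t+(4n/J)\ln n!=2\,\STAT_t+\Oh(n^2)$. Now treat these at most $J^n$ runs as experts, with their expected losses and $\Delta=n$, and apply~\eqref{eq:hedge} again.\qed
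\end{proof}

The algorithm \LZ{} simulates this learner but rarely follows it. Let $k=\lceil\frac12\log\log n\rceil$, $\tau_{-1}=0$, and $\tau_j=2^jn$ for $j\ge0$. \emph{Epoch} $j$ is the interval $(\tau_{j-1},\tau_j]$. At its end, \LZ{} picks a uniform time $s$ in the epoch and draws a configuration $g_j$ from $P_s$. It moves to $g_j$ if $k$ divides $j$ or if $\STAT_{\tau_j}\ge n^2$. It makes no other moves.

\begin{theorem}\label{thm:static}
On every randomly ordered demand, the expected cost of \LZ{} is $\Oh(\STAT+n^2\log n/\log\log n)$.
\end{theorem}

\begin{proof}
We first count the moves. The best configuration for the whole demand shows that $\E[\STAT_t]\le(t/m)\STAT$. By Markov's inequality, the expected number of moves with $\STAT_{\tau_j}\ge n^2$ is at most $\sum_{\tau_j\le m}\tau_j\STAT/(mn^2)\le2\,\STAT/n^2$. Every other move has $k\mid j$ and $\tau_j\le\STAT_{\tau_j}<n^2$, so there are at most $1+(\log n)/k$ of them. Each move costs less than $n^2$.

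Epoch $0$ costs at most $n^2$. Every later request is served by some $g_j$, and $g_j$ can be used only in epochs $j+1,\dots,j+k$. It survives beyond epoch $j+1$ only if $\STAT_{\tau_{j+1}}<n^2$. This implies $\STAT_{s-1}<n^2$ for the time $s$ chosen in epoch $j$.

Both $P_s$ and $\STAT_{s-1}$ are determined by the first $s-1$ requests. Given these, every later request has the same distribution as $\sigma_s$. Moreover, epoch $j+1$ is at most twice as long as epoch $j$, and epochs $j+1,\dots,j+k$ together are at most $2^{k+1}$ times as long. The expected service cost after epoch $0$ is therefore at most
\[
2\,\E\Bigl[\sum_{s\le m}\ell_s\Bigr]+2^{k+1}\,\E\Bigl[\sum_{s\le m:\ \STAT_{s-1}<n^2}\ell_s\Bigr].
\]
The second sum ranges over a prefix whose static optimum is at most $n^2+n$. By Lemma~\ref{lem:learn}, the total is $\Oh(\STAT+n^2\sqrt{\log n}\,\log\log n)$.\qed
\end{proof}

\section{A Bound on the Offline Optimum}\label{sec:off}

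For constant bandwidth, $\STAT=\Oh(m)=\Oh(\OFF)$. This section handles arbitrary request graphs.

\begin{theorem}\label{thm:off}
For every randomly ordered demand with $m\ge n^2$,
\[
\STAT=\Oh\bigl(\sqrt{\log n}\,(\log\log n)^2\bigr)\cdot\E[\OFF].
\]
\end{theorem}

We first find a family of node sets that certifies the cost of fixed configurations: each set is expensive to split, and every configuration splits it at many positions. We then show that these sets remain expensive to split for cuts that move and know the future.

Let $\mu(e)$ be the multiplicity of $e$ divided by $m$. Let $\partial S$ be the set of pairs with exactly one node in $S$. For $|U|\ge2$, define
\[
f_U(S)=x(1-x),\qquad\text{where }x=|U\cap S|/|U|.
\]
Thus $|U|^2f_U(S)$ counts the pairs in $U$ that lie in $\partial S$. We use the following rounding theorem. It is proved for all spreading metrics of negative type, which include the metrics below.

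\begin{theorem}[Charikar et al.~\cite{CHKR}, Feige and Lee~\cite{FL}]\label{thm:round}
Let $D(e)=\sum_Sz_S\one[e\in\partial S]$ with all $z_S\ge0$, and put $D(u,u)=0$. Suppose that $\sum_{v\in U}D(u,v)\ge|U|^2$ whenever $u\in U\subseteq V$ and $|U|\ge2$. Then, for any nonnegative weights $\mu$, some configuration $h$ satisfies $\sum_e\mu(e)d_h(e)\le\alpha\sum_e\mu(e)D(e)$, where $\alpha=\Oh(\sqrt{\log n}\,\log\log n)$.
\end{theorem}

\begin{lemma}\label{lem:cert}
There are a family $\cU$ of at most $n^2$ sets, each of size at least two, and weights $y_U\ge0$ with $\sum_{U\in\cU}y_U\le4$, such that
\begin{equation}\label{eq:cert}
\sum_{U\in\cU}y_Uf_U(S)\le\mu(\partial S)\quad\text{for all }S\subseteq V,
\end{equation}
and $\STAT\le\alpha m\sum_{U\in\cU}y_U|U|$.
\end{lemma}

\begin{proof}
Minimize $\sum_Sz_S\,\mu(\partial S)$ subject to $z\ge0$ and $\sum_Sz_Sf_U(S)\ge|U|$ for all $|U|\ge2$. This linear program is feasible. For a feasible $z$, its metric $D$, and $u\in U$, the triangle inequality gives
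\[
|U|^3\le\sum_{\{v,v'\}\subseteq U}D(v,v')\le|U|\sum_{v\in U}D(u,v).
\]
By Theorem~\ref{thm:round}, the optimum is at least $\STAT/(\alpha m)$. The dual program maximizes $\sum_Uy_U|U|$ subject to $y\ge0$ and~\eqref{eq:cert}. Each $f_U$ is a linear combination of the $\binom n2$ functions $S\mapsto\one[e\in\partial S]$. By Carath\'eodory's theorem, some optimal $y$ thus has at most $\binom n2+1$ nonzero entries. Finally, a uniform $S$ has $\E[f_U(S)]\ge1/8$ and $\E[\mu(\partial S)]=1/2$, so $\sum_Uy_U\le4$.\qed
\end{proof}

Let $\mathcal E$ be the event that, for every $S$, at least $m\mu(\partial S)/4-8n$ of the last $\lceil m/2\rceil$ requests lie in $\partial S$. For a fixed $S$, this count is hypergeometric with mean at least $m\mu(\partial S)/2$. The condition is trivial if the mean is below $16n$. Otherwise it fails with probability at most $e^{-2n}$, by the Chernoff bound. Hence $\Pr[\mathcal E]\ge1-e^{-n}$.

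Fix a \emph{window} of $T=\lfloor n^2/2\rfloor$ consecutive requests among the first $\lfloor m/2\rfloor$, and renumber them $\sigma_1,\dots,\sigma_T$.

\begin{definition}
A \emph{moving cut} is a sequence $\bS=(S_1,\dots,S_T)$ of subsets of $V$. It makes $\sum_{t<T}|S_t\sd S_{t+1}|$ \emph{changes}. Its cost $\|\bS\|$ is the number of changes plus the number of $t$ with $\sigma_t\in\partial S_t$. A \emph{schedule} is a sequence $\cA=(\cA_1,\dots,\cA_T)$ of subfamilies of $\cU$. Its weight is $Y(\cA)=\sum_t\sum_{U\in\cA_t}y_U$.
\end{definition}

The next lemma extends~\eqref{eq:cert} to moving cuts. The schedule is fixed in advance, but the cut may depend on all requests. The proof is in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:sched}
There is an absolute constant $C$ with the following property. For every fixed schedule $\cA$ and every $x\ge0$, with probability at least $1-e^{-x}$, either $\mathcal E$ fails or all moving cuts $\bS$ satisfy
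\begin{equation}\label{eq:sched}
\sum_t\sum_{U\in\cA_t}y_Uf_U(S_t)\le\frac{Y(\cA)}{32}+C\bigl(\|\bS\|+n+x\bigr).
\end{equation}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:off}]
Let $Q\ge T$ be what the offline optimum pays for the requests of the window and the swaps between them. We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
T\sum_{U\in\cU}y_U|U|=\Oh(Q\log\log n).
\end{equation}
There are $\Omega(m/T)$ disjoint windows, so the theorem then follows from Lemma~\ref{lem:cert}. Call $U$ \emph{large} if $|U|\ge\log^3n$, and \emph{small} otherwise. We apply Lemma~\ref{lem:sched} to two lists of schedules, both independent of the order.
\begin{enumerate}
\item For each power of two $r$ with $1\le r\le\log^3n$, let every $\cA_t$ consist of the sets with $2r\le|U|<4r$. Take $x=n$.
\item For each $H\subseteq V$ and each moving cut $(S'_t)$ contained in $H$, let $\cA_t$ consist of the large sets that meet both $S'_t$ and $H\setminus S'_t$ in at least $|U|/(5\log n)$ nodes. If the cut makes $k$ changes, take $x=3n+4k\ln n$.
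\end{enumerate}
For each $k$, the second list has at most $3^n(nT)^k\le3^nn^{3k}$ entries. The failure probabilities therefore sum to $o(1)$. From now on, fix an order for which~\eqref{eq:sched} holds for all listed schedules and all moving cuts.

\emph{Small sets.} Let $\cA$ be the schedule for $r$. Cut the line into intervals of $r$ positions with a uniform offset, and color each interval black independently with probability $1/2$. Let $S_t$ be the nodes that the offline optimum keeps on black positions at time $t$. A request of length $d$ is cut with probability at most $d/r$. A swap causes two changes with probability at most $1/r$, and none otherwise. So $\E\|\bS\|\le2Q/r$.

If $|U|\ge2r$, at least $|U|(|U|-r)/2\ge|U|^2/4$ of its pairs lie in different intervals, so $\E[f_U(S_t)]\ge1/8$. Averaging~\eqref{eq:sched} over the colorings gives $Y(\cA)=\Oh(Q/r+n)$. The sets of this schedule contribute at most $4rY(\cA)=\Oh(Q+rn)=\Oh(Q)$ to the left side of~\eqref{eq:goal}. The $\Oh(\log\log n)$ values of $r$ cover all small sets.

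\emph{Large sets.} For $1\le i<n$, let $S^i_t$ be the nodes on the first $i$ positions of the offline configuration at time $t$. A request of length $d$ is cut by $d$ of these prefixes, and a swap changes one prefix by two nodes. Hence $\sum_i\|\bS^i\|\le2Q$.

Put each node into $H$ independently with probability $1/\log n$, and let $k_i$ be the number of changes of $(S^i_t\cap H)_t$. By Markov's inequality, $\sum_ik_i\le4Q/\log n$ with probability at least $1/2$. For a fixed subset $X$ of a large set $U$, the Chernoff bound gives
\[
\Bigl|\,|X\cap H|-\frac{|X|}{\log n}\Bigr|\le\frac{|U|}{20\log n}
\]
except with probability $e^{-\Omega(\log^2n)}$. We need this for $X=U\cap S^i_t$ and $X=U\setminus S^i_t$, over at most $n^5$ triples $(U,i,t)$. So we can fix an $H$ with all these properties.

Let $\cA^i$ be the schedule of $H$ and $(S^i_t\cap H)_t$. For every large $U\in\cU$,
\[
\frac{|U\cap S^i_t|}{|U|}\in\Bigl[\frac14,\frac34\Bigr]
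\quad\Longrightarrow\quad U\in\cA^i_t
\quad\Longrightarrow\quad f_U(S^i_t)\ge\frac3{20}\cdot\frac{17}{20}>\frac18 .
\]
By the second implication and~\eqref{eq:sched}, $Y(\cA^i)=\Oh(\|\bS^i\|+n+k_i\log n)$. Summing gives $\sum_iY(\cA^i)=\Oh(Q+n^2)=\Oh(Q)$. As $i$ grows, $|U\cap S^i_t|$ takes every value from $1$ to $|U|-1$. By the first implication, for each $t$ the set $U$ lies in $\cA^i_t$ for at least $|U|/3$ indices $i$. The large sets thus contribute at most $3\sum_iY(\cA^i)=\Oh(Q)$, which proves~\eqref{eq:goal}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The demands of Theorem~\ref{thm:lower} have $\OFF\le3m+n^2=4n^2$, which gives the lower bounds. Since $\OFF\ge m\ge n^2$, the upper bounds in (b) and (c) follow from Theorems~\ref{thm:line} and~\ref{thm:balanced}. By Theorems~\ref{thm:static} and~\ref{thm:off}, the ratio of \LZ{} is
\[
\Oh\Bigl(\sqrt{\log n}\,(\log\log n)^2+\frac{n^2}m\cdot\frac{\log n}{\log\log n}\Bigr)=\Oh\Bigl(\frac{\log n}{\log\log n}\Bigr),
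\]
which is the upper bound in (a).\qed
\end{proof}

\section{Related Work}\label{sec:rel}

List update has long been studied both for independent requests~\cite{Riv} and for adversarial ones~\cite{ST}; see Coester~\cite{Coe} for recent progress on the former. The ratio is constant in both models, so our question does not arise there. The random-order ratio goes back to Kenyon~\cite{Ken}. Stochastic pairwise requests have been considered for a different problem, clustering nodes that communicate along a ring~\cite{ACPS}.

Offline, our problem is dynamic minimum linear arrangement. Its polynomial-time approximation ratio has been improved from $\Oh(\log^2n)$~\cite{OPSSS} to $\Oh(\log n\log\log n)$~\cite{BE}, and recently to $\Oh(\sqrt{\log n}\log^*n)$~\cite{JQ}. Online, Olver et al.~\cite{OPSSS} proved an $\Omega(\log n)$ lower bound for randomized algorithms in adversarial order. Dallot et al.~\cite{DPBMS} record the trivial $\Oh(n)$ as the only upper bound for general demand. We know of no better published bound, in adversarial or in random order.

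Several of our tools are standard. Lemma~\ref{lem:learn} is a two-level case of chaining for expert advice~\cite{CL}, and using the hypothesis of a random past step is an online-to-batch conversion, cf.~\cite{CCG}. Switching rarely on stochastic input appears in~\cite{CDS}, and $\log^*n$ phases over a random order appear in Seidel's triangulation algorithm~\cite{Sei}. The appendix uses the work function of a metrical task system~\cite{BLS}. Averaging it over all subsets was suggested by the invariance of product measures for exclusion processes~\cite{Lig}.

The closest work is that of Avin, van Duijn and Schmid~\cite{ADS} and its journal version~\cite{ADPS}. We take from it the model, the doubling batches, the distortion argument and \GR{}. Aksenov et al.~\cite{APSS} extend its $\Oh(m+n^2\log n)$ bound to cycles and ladders. Dallot et al.~\cite{DPBMS} obtain a tight randomized ratio of $\Theta(\log n)$ for collections of lines or cliques, in a variant where the revealed graph must always be arranged optimally. Their lower bound, like our thin chain, uses a binary hierarchy over a random permutation. In all of these papers the adversary controls the order.

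\section{Conclusion}\label{sec:concl}

For sequences of at least $n^2$ requests, we determined how much of the logarithmic lower bound for self-adjusting linear networks survives a random order. A factor $\log^*n$ remains for balanced demand of constant bandwidth, and $\sqrt{\log n}$ for line demand. Bandwidth three already forces $\log n/\log\log n$, and no request graph is asymptotically worse.

Our results leave open the case of bandwidth two, and the strict ratio on shorter sequences. We also do not know whether the ratio for arbitrary demand can be attained in polynomial time, or whether Theorem~\ref{thm:off} holds with a constant factor.

\appendix

\section{Moving Cuts}\label{sec:app}

We prove Lemma~\ref{lem:sched}. Let $\mu_t$ be the distribution of $\sigma_t$ given all earlier requests, including those before the window. We first consider cuts that are penalized for leaving a prescribed trajectory.

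\begin{lemma}\label{lem:work}
Fix sets $Z_1,\dots,Z_T\subseteq V$ and weights $\theta_t(v)\ge0$ with $\sum_v\theta_t(v)\le4$ for every $t$. Define
\[
\pen_t(S)=\sum_{v\in S\sd Z_t}\theta_t(v),\qquad\gamma_t=\min_S\bigl(\mu_t(\partial S)+\pen_t(S)\bigr).
\]
For every $x\ge0$, with probability at least $1-e^{-x}$, all moving cuts satisfy
\[
\sum_t\gamma_t\le40\Bigl(\|\bS\|+\sum_t\pen_t(S_t)+n+x\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\kappa_t(S)=\frac15(\one[\sigma_t\in\partial S]+\pen_t(S))\in[0,1]$. Define the work function by $F_0=0$ and
\[
F_t(X)=\min_S\bigl(F_{t-1}(S)+\kappa_t(S)+|S\sd X|\bigr).
\]
It satisfies $F_t(X)\le F_t(S)+|S\sd X|$ for all $S,X$. Let $\Psi_t$ be the average of $F_t$ over all subsets of $V$. We claim that, given the requests before $\sigma_t$,
\begin{equation}\label{eq:drift}
0\le\Psi_t-\Psi_{t-1}\le1\qquad\text{and}\qquad\E[\Psi_t-\Psi_{t-1}]\ge\gamma_t/20 .
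\end{equation}
Write $F=F_{t-1}$. For a nonnegative function $\kappa$, the \emph{gain at $X$} is
\[
\min_S\bigl(F(S)+\kappa(S)+|S\sd X|\bigr)-F(X).
\]
It lies in $[0,\kappa(X)]$, which proves the first part of~\eqref{eq:drift}. Let $\gain(\kappa)$ be its average over $X$. This is a concave function of $\kappa$, and $\gain(0)=0$. With $X$ uniform, put
\[
z(v)=\tfrac12\bigl(1-\E_X[F(X\cup\{v\})-F(X\setminus\{v\})]\bigr)\in[0,1].
\]
We bound the gain of two kinds of functions in terms of $z$.

\emph{A request.} Let $\kappa(S)=\one[\{u,v\}\in\partial S]$. For $I\subseteq V\setminus\{u,v\}$, put $X=I\cup\{u\}$ and $X'=I\cup\{v\}$. Every $S$ satisfies $|S\sd X'|-|S\sd X|\le2\kappa(S)$, so
\[
F(S)+\kappa(S)+|S\sd X|\ge F(S)+\frac{|S\sd X|+|S\sd X'|}2\ge\frac{F(X)+F(X')}2 .
\]
The same holds with $X$ and $X'$ exchanged. At one of the two sets, the gain is thus at least $|F(X)-F(X')|/2$. For uniform $I$, expanding the definition of $z$ gives $\E_I[F(X)-F(X')]=2(z(v)-z(u))$. Since there are $2^n/4$ sets $I$,
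\[
\gain(\kappa)\ge\tfrac18\,\E_I|F(X)-F(X')|\ge\tfrac14|z(u)-z(v)|.
\]

\emph{A penalty.} Let $\kappa(S)=\one[v\in S]$. For $I\subseteq V\setminus\{v\}$ and $X=I\cup\{v\}$, every $S$ satisfies
\[
\kappa(S)+|S\sd X|=\tfrac12\bigl(|S\sd X|+|S\sd I|+1\bigr).
\]
The gain at $X$ is therefore at least $(1+F(I)-F(X))/2$, and $\gain(\kappa)\ge z(v)/2$. Symmetrically, $\kappa(S)=\one[v\notin S]$ has $\gain(\kappa)\ge(1-z(v))/2$.

The function $\kappa_t$ is a nonnegative combination of such functions, with coefficients summing to at most one. If $\sigma_t=\{u,u'\}$, concavity gives
\[
\gain(\kappa_t)\ge\frac1{20}\Bigl(|z(u)-z(u')|+\sum_v\theta_t(v)\,\bigl|z(v)-\one[v\in Z_t]\bigr|\Bigr).
\]
The vector $z$ is determined before $\sigma_t$ is drawn. The expectation of the bracket over $\sigma_t$ equals the expectation of $\mu_t(\partial S)+\pen_t(S)$ for $S=\{v:z(v)>\xi\}$, with $\xi$ uniform in $[0,1]$. This is at least $\gamma_t$, which proves~\eqref{eq:drift}.

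Since $e^{-a}\le1-a/2$ on $[0,1]$, it follows from~\eqref{eq:drift} that $\exp(\sum_{s\le t}\gamma_s/40-\Psi_t)$ is a supermartingale starting at one. By Markov's inequality, $\sum_t\gamma_t\le40(\Psi_T+x)$ with probability at least $1-e^{-x}$. Finally, following any moving cut and then moving to $X$ shows that $F_T(X)\le\|\bS\|+\sum_t\pen_t(S_t)+n$ for every $X$.\qed
\end{proof}

It remains to show that every moving cut is close to one of a few prescribed trajectories.

\begin{proof}[of Lemma~\ref{lem:sched}]
Write $Y=Y(\cA)$, and define
\[
G_t(S)=\sum_{U\in\cA_t}y_Uf_U(S),\qquad\theta_t(v)=\sum_{U\in\cA_t:\ v\in U}\frac{y_U}{|U|}.
\]
Then $\sum_v\theta_t(v)\le4$, $\theta_t(v)\le2$ and $\sum_{t,v}\theta_t(v)=Y$. Adding or removing a node $v$ changes $G_t$ by at most $\theta_t(v)$.

Let $L=5120$. For each $v$, divide $\{1,\dots,T\}$ greedily into intervals, the \emph{cells} of $v$, so that $\sum_t\theta_t(v)$ over each cell lies in $[L,L+2]$. The last cell may be lighter. There are at most $n+Y/L$ cells in total. A \emph{sketch} is a sequence $(Z_t)$ in which the membership of each node is constant on each of its cells. There are at most $2^{n+Y/L}$ sketches. Apply Lemma~\ref{lem:work} to all of them, with $x+n+Y/L$ in place of $x$. With probability at least $1-e^{-x}$, all its conclusions hold. Assume that they do, and that $\mathcal E$ holds.

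Given $\bS$, let $(Z_t)$ be the sketch that agrees with $\bS$ at the first step of every cell. The two can disagree within a cell of $v$ only if $v$ changes sides there. Hence
\[
P:=\sum_t\pen_t(S_t)\le(L+2)\|\bS\| .
\]
The distribution $\mu_t$ is uniform on the remaining requests. There are at most $m$ of them, and they include the last $\lceil m/2\rceil$. By $\mathcal E$ and~\eqref{eq:cert}, every $S$ satisfies
\[
\mu_t(\partial S)\ge\frac{\mu(\partial S)}4-\frac{8n}m\ge\frac{G_t(S)}4-\frac{8n}m .
\]
Since $|G_t(S)-G_t(Z_t)|\le\pen_t(S)$, we get $\gamma_t\ge G_t(Z_t)/4-8n/m$. With $T\le m/2$,
\begin{align*}
\sum_tG_t(S_t)&\le P+\sum_tG_t(Z_t)\le P+16n+4\sum_t\gamma_t\\
&\le P+16n+160\Bigl(\|\bS\|+P+2n+x+\frac YL\Bigr).
\end{align*}
As $160/L=1/32$ and $P\le(L+2)\|\bS\|$, this is~\eqref{eq:sched}.\qed
\end{proof}

\end{document}
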